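\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,stmaryrd,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dr}{\operatorname{dr}}

\begin{document}

\title[Compression for Spatial Ensemble Logic]{Compression for Spatial
Ensemble Logic: A Johnson--Lindenstrauss Theorem for Metric Formulas of
Unbounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spatial Ensemble Logic (SEL) queries a record of labelled balls in $\Real^k$
by Boolean operations, dilation and erosion. Zhang asked for a compression of
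records that preserves a class of formulas, and for fragments that can be
checked in time polynomial in the dimension. We answer both questions up to a
tolerance $1+\delta$, the factor by which radii and window lengths may be
rescaled. Our class consists of the metric formulas, which omit displacements
and point variables but keep ``somewhere'', ``everywhere'' and quantified
lengths. The main result is that a record of $n$ balls, in any dimension, has
a copy in dimension $O(\delta^{-12}\log n)$ that agrees with it within this
tolerance on all metric formulas at once. The modalities range over the whole
ambient space, and the bound does not depend on the size or depth of the
formulas. The proof constructs a Lipschitz bisimulation between the two
spaces by storing the errors of successive moves in a rotation that is slowly
unwound. A second reduction replaces a bounded region by a finite network of
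intervals. For rational records with positive radii and metric formulas
without variables, model checking within the tolerance then takes
deterministic time $L^{O(1)}n^{\mathrm{poly}(1/\delta)}$, uniformly in $k$,
where $L$ is the combined size of the input. For inverse polynomial $\delta$
the same problem is PSPACE-hard. Compression requires dimension
$\Omega(\delta^{-2}\log n)$ for large $n$; the optimal power of $\delta$
remains open.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A record of labelled balls has two sizes: the number $n$ of balls and the
dimension $k$ of the space in which they lie. For an image, $k$ is two or
three. When the coordinates are measurements, such as spectral channels, $k$
may be large. The Johnson--Lindenstrauss lemma~\cite{jl} reduces the
dimension to the order of $\log n$ and nearly preserves the distances between
the centres. A spatial query needs more. It asks whether the balls cover a
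region, whether a probe fits between them, or whether the probe can be moved
from one place to another. These questions concern points that are not in the
record, and the reduction collapses almost all directions in which such
points can lie.

Zhang's \emph{Spatial Ensemble Logic} (SEL)~\cite{zhang} is a language for
these queries. The formula $\Diamond_t\varphi$ holds at a point if $\varphi$
holds somewhere in the open ball of radius $t$ about it, called the
\emph{window}. The formula $\Box_t\varphi$ requires $\varphi$ throughout the
window. If $p$ labels obstacles and $q$ a target, then $\Box_r\neg p$
describes the free positions of a probe of radius $r$. The formulas
\[
\varphi_0:=q,\qquad \varphi_{j+1}:=\Box_r\neg p\wedge\Diamond_t\varphi_j
\]
describe the positions from which the probe reaches the target in short
steps. Useful formulas can thus be deep.

Zhang decides SEL by a translation into real closed fields. The procedure
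takes polynomial time when the formula and the dimension are fixed. Among the
problems left open are whether some compression of records preserves the
truth of a class of formulas, and which fragments can be checked in time
polynomial in the dimension~\cite[Section~9.4, Problems~3 and~1]{zhang}.

We answer both up to a tolerance, for the \emph{metric formulas}. These use
Boolean connectives, bounded and unbounded modalities, and quantifiers over
lengths. They include all the vascular phenotypes
of~\cite[Section~8.4]{zhang}. A tolerance $1+\delta$ permits each occurrence
of a radius or of a window length to be rescaled by at most that factor. The
compression itself is the familiar one. Multiply the centres by a random sign
matrix with $O(\delta^{-12}\log n)$ rows, keep the radii and labels, and add
one coordinate. We prove that the resulting record agrees with the original,
within the tolerance, on every metric formula.

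The obstacle is depth. To compare two records one plays a game in which a
move in either space is answered by a move of nearly the same length in the
other. One move can be answered by extending a nearly isometric map to one
more point. Such an extension can turn an error $\kappa$ into
$\sqrt\kappa$~\cite{mmmr}, so that $j$ repetitions guarantee only an error of
the order $\kappa^{2^{-j}}$. Even an error that grew additively would
eventually exceed the tolerance.

Our strategy chooses a new, accurate partner for the current point at every
move. Two accurate partners of the same point may be far apart. In that case
they differ by a rotation that hardly moves any direction between two
centres. We store this rotation, at no cost in distance. The stored rotations
accumulate, but their product is again a rotation, and all its angles are at
most $\pi$ however many factors it has. It can therefore be unwound in a
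fixed number of small steps while the next product accumulates. The error
stays bounded for the whole of an infinite play.

\subsection{Contributions}
There are three groups of results.
\begin{enumerate}[leftmargin=2em]
\item \emph{Compression of the dimension} (Sections~\ref{sec:coarse}
and~\ref{sec:compression}). A record of $n$ balls has a copy in dimension
$O(\delta^{-12}\log n)$ that agrees with it on all metric formulas within the
tolerance $1+\delta$ (Theorem~\ref{thm:compression}). There is no assumption
on the radii or on the spread of the centres.
\item \emph{Evaluation on intervals} (Section~\ref{sec:intervals}). A
rational record with positive radii, taken in a cube, agrees within the
tolerance with a record on a finite network (Proposition~\ref{prop:network}).
There the supports of formulas are finite unions of intervals, which restores
the closure that unions of balls lack. For such records and metric formulas
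without variables, model checking within any fixed tolerance has polynomial
\emph{combined} complexity, with the dimension part of the input
(Theorem~\ref{thm:checking}).
\item \emph{Scope} (Section~\ref{sec:scope}). That problem is PSPACE-hard
when $\delta$ is of the order $k^{-3}$ (Proposition~\ref{prop:hard}). The
factor $\log n$ is optimal, and some power of $1/\delta$ is necessary.
Constant displacements from a fixed subspace can be added to the compression
theorem, whereas exact quantified displacements cannot
(Proposition~\ref{prop:limits}).
\end{enumerate}
The compression reduces the dimension and keeps the number of balls. Its
constants are large, and we make no claim of practical efficiency. For planar
and volumetric images only the reduction to a network has any effect.

\subsection{Related work}
\emph{Dimension reduction.} The closest results concern terminal
embeddings~\cite{efn}, which preserve the distances from an arbitrary point
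to $n$ given points. Mahabadi, Makarychev, Makarychev and
Razenshteyn~\cite{mmmr} obtained distortion $1+\delta$ in dimension
$O(\delta^{-4}\log n)$, and Narayanan and Nelson~\cite{nn} obtained the
optimal $O(\delta^{-2}\log n)$. These results answer the first move of our
game. We use their extra coordinate and the convex hull distortion
of~\cite{nn}, and Lemma~\ref{lem:plane} is a two-dimensional version of their
minimax argument. The bi-Lipschitz extension to the whole space
in~\cite{mmmr} loses a constant factor in distortion. Core-sets give
approximation schemes in high dimension for particular problems, such as
clustering~\cite{bhi}; Theorem~\ref{thm:checking} concerns a whole query
language.

\emph{Bisimulation and tolerance.} Our correspondences are
bisimulations~\cite{brv} with a Lipschitz condition, and they can be viewed
as relational forms of Lipschitz quotient maps~\cite{bjlps}. Approximate
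bisimulations and formulas with relaxed constants are established tools for
timed and continuous systems~\cite{hmp,gp}. Decision up to a perturbation of
the formula is studied in~\cite{gac}. The network of
Section~\ref{sec:intervals} is a standard spanner built from nets~\cite{ns}.
What we add is its bisimilarity to the continuous space, for arbitrarily
short moves.

\emph{Logics of distance.} The bounded modalities belong to the logics of
metric spaces of Kutz et al.~\cite{kutz}. One bounded modality already
distinguishes the exact logics of all the spaces $\Real^k$~\cite{agnew}.

\subsection{Organization}
Section~\ref{sec:logic} defines the semantics and reduces the preservation of
formulas to the existence of a correspondence. Section~\ref{sec:coarse} shows
that a correspondence with small additive errors is enough. Both
Section~\ref{sec:compression} and Section~\ref{sec:intervals} use this fact.
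Section~\ref{sec:scope} gives the lower bounds and open problems.

\section{Metric Formulas and Tolerance}\label{sec:logic}

The formulas considered here mention distances only, so they can be
interpreted in any metric space. We give $\Real^k$ the standard norm $|x|$.
The calibrated norms of SEL reduce to it by a change of
coordinates~\cite[Section~2.4]{zhang}. Throughout, $0<\delta\leq1/2$ and
$n\geq2$.

\subsection{Syntax and semantics}

\begin{defi}[Record]
A \emph{record} over a metric space $(M,d)$ is a list
$\varepsilon=(p_i,c_i,\rho_i)_{i\leq n}$ of atomic propositions $p_i$, centres
$c_i\in M$ and radii $\rho_i\geq0$. Its $i$-th element is the closed ball
$D(c_i,\rho_i)$ with the label $p_i$. A \emph{copy} of $\varepsilon$ over $M'$
is a record $\varepsilon'=(p_i,c_i',\rho_i)_{i\leq n}$ with $c_i'\in M'$.
\end{defi}

\noindent
Records over $\Real^k$ with algebraic data are the ball-GELs of~\cite{zhang}.

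\begin{defi}[Metric formulas]
Let $r$ range over positive constants and $z$ over length variables. Terms and
\emph{metric formulas} are given by
\[
t::=r\mid z\mid t+t,\qquad
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond_t\varphi\mid
\Diamond\varphi\mid\exists z\,\varphi .
\]
The operators $\vee$, $\rightarrow$, $\Box_t$, $\Box$ and $\forall z$ are the
usual abbreviations. An assignment $\eta$ gives each variable, and hence each
term, a positive real value.
\end{defi}

\begin{defi}[Supports with a tolerance]\label{def:support}
For $\lambda>0$, the \emph{$\lambda$-support}
$\sem{\varphi}^{\lambda}_{\varepsilon,\eta}\subseteq M$ is defined as follows,
with unchanged subscripts omitted:
\begin{align*}
\sem{p}^\lambda&:=\textstyle\bigcup_{i:\,p_i=p}D(c_i,\lambda\rho_i), &
\sem{\Diamond_t\varphi}^\lambda&:=
 \{x\mid\dist(x,\sem{\varphi}^\lambda)<\lambda\eta(t)\},\\
\sem{\neg\varphi}^\lambda&:=M\setminus\sem{\varphi}^{1/\lambda}, &
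\sem{\Diamond\varphi}^\lambda&:=\{x\mid\sem{\varphi}^\lambda\neq\emptyset\},\\
\sem{\varphi\wedge\psi}^\lambda&:=\sem{\varphi}^\lambda\cap\sem{\psi}^\lambda, &
\sem{\exists z\,\varphi}^\lambda_\eta&:=
 \textstyle\bigcup_{r>0}\sem{\varphi}^\lambda_{\eta[z\mapsto r]}.
\end{align*}
\end{defi}

\noindent
For $\lambda=1$ this is the semantics of SEL. For $\lambda>1$ each radius and
each length is multiplied or divided by $\lambda$, whichever favours the
formula, and for $\lambda<1$ the change goes against it. By induction, the
supports increase with $\lambda$. Each parameter is rescaled once, whatever
its depth in the formula.

\begin{defi}[Agreement]
A record $\varepsilon$ and a copy $\varepsilon'$ \emph{agree within}
$\mu\geq1$ if, for every metric formula $\varphi$, every assignment and every
$i$,
\[
c_i\in\sem{\varphi}^{1/\mu}_{\varepsilon}
\ \Longrightarrow\ c_i'\in\sem{\varphi}^{1}_{\varepsilon'}
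\ \Longrightarrow\ c_i\in\sem{\varphi}^{\mu}_{\varepsilon},
\]
and the same holds with the two records exchanged.
\end{defi}

\noindent
Thus the copy returns every verdict of the original that is stable under the
tolerance. Evaluation at centres is no restriction, since a point of
evaluation can be added as the centre of a ball with an unused label.

\subsection{Correspondences}
For a record and a copy, put
\[
d_i(x):=\max\{d(x,c_i),\rho_i/2\},\qquad
d_i'(y):=\max\{d(y,c_i'),\rho_i/2\}.
\]
These functions are $1$-Lipschitz. Two nonnegative numbers are \emph{within a
factor $\mu$} if each is at most $\mu$ times the other.

\begin{defi}[Correspondence]
A \emph{$\mu$-correspondence} between $\varepsilon$ and $\varepsilon'$ is a
relation $Z\subseteq M\times M'$ that contains all pairs $(c_i,c_i')$ and
satisfies, for every $(x,y)\in Z$:
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $d_i(x)$ and $d_i'(y)$ are within a factor $\mu$, for all $i$;
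\item for every $x'\in M$ there is $y'$ with $(x',y')\in Z$ and
$d(y,y')\leq\mu\,d(x,x')$;
\item for every $y'\in M'$ there is $x'$ with $(x',y')\in Z$ and
$d(x,x')\leq\mu\,d(y,y')$.
\end{enumerate}
\end{defi}

\begin{lem}[Transfer]\label{lem:transfer}
Let $Z$ be a $\mu$-correspondence, $(x,y)\in Z$ and
$1/2\leq\lambda\leq\lambda\mu\leq2$. For every metric formula and assignment,
$x\in\sem{\varphi}^\lambda_\varepsilon$ implies
$y\in\sem{\varphi}^{\lambda\mu}_{\varepsilon'}$, and
$y\in\sem{\varphi}^\lambda_{\varepsilon'}$ implies
$x\in\sem{\varphi}^{\lambda\mu}_{\varepsilon}$. In particular, if $\mu\leq2$,
the records agree within $\mu$.
\end{lem}
\begin{proof}
We prove both implications by induction, for all admissible $\lambda$, all
assignments and all pairs of $Z$. By symmetry it is enough to treat the first
in each case. If $d(x,c_i)\leq\lambda\rho_i$, then $d_i(x)\leq\lambda\rho_i$,
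and (C1) gives $d(y,c_i')\leq\lambda\mu\rho_i$. The implication for
$\neg\varphi$ is the contrapositive of the second implication for $\varphi$
at the value $1/(\lambda\mu)$, which is admissible. For either modality, let
$x'\in\sem{\varphi}^\lambda_\varepsilon$ be a witness and take $y'$ from
(C2). Then $y'\in\sem{\varphi}^{\lambda\mu}_{\varepsilon'}$ by induction, and
$d(x,x')<\lambda\eta(t)$ implies $d(y,y')<\lambda\mu\eta(t)$. Intersections
and unions preserve the implication.
\end{proof}

\begin{lem}[Elementary correspondences]\label{lem:elementary}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item The composite of a $\mu$- and a $\mu'$-correspondence is a
$\mu\mu'$-correspondence.
\item A $\mu$-correspondence for the radii $\rho_i=0$ is one for all radii.
\item If $F$ is a bijection with $F(c_i)=c_i'$, and $F$ and $F^{-1}$ are
$\mu$-Lipschitz, then the graph of $F$ is a $\mu$-correspondence.
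\item For $c_i\in\Real^m$ and $l\geq1$, there is a $1$-correspondence between
the copies with the centres $(c_i,0)$ over $\Real^m\times\Real$ and over
$\Real^m\times\Real^l$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (i)--(iii) follow from the definition. For (iv), relate $(x,h)$ to
$(x,h')$ whenever $|h|=|h'|$. Related points have the same distances from the
centres. Answer a move on either side by copying its first component and
moving the second component along its ray from the origin to the required
norm; from the origin use any ray. By the triangle inequality the answer is
no longer than the move.
\end{proof}

\section{Coarse Correspondences}\label{sec:coarse}

Conditions (C2) and (C3) apply to arbitrarily short moves. Our constructions
will instead make a small additive error at each move. This section removes
that error. The \emph{scale} of a pair is
\[
s(x,y):=\min_i\min\{d_i(x),d_i'(y)\}.
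\]
It changes by at most $\max\{d(x,x'),d(y,y')\}$ between $(x,y)$ and $(x',y')$.

\begin{defi}[Coarse correspondence]
A \emph{coarse correspondence with error $\tau$} is a relation
$Z_0\subseteq M\times M'$ that contains all $(c_i,c_i')$, projects onto $M$
and onto $M'$, and satisfies, for every $(x,y)\in Z_0$ of scale $s$:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $d_i(x)$ and $d_i'(y)$ are within a factor $1+\tau$, for all $i$;
\item if $d(x,x')<s$, there is $y'$ with $(x',y')\in Z_0$ and
$d(y,y')\leq d(x,x')+\tau s$;
\item if $d(y,y')<s$, there is $x'$ with $(x',y')\in Z_0$ and
$d(x,x')\leq d(y,y')+\tau s$.
\end{enumerate}
\end{defi}

\noindent
A metric space is \emph{proper} if its closed bounded sets are compact, and
\emph{geodesic} if any two points are joined by a path whose length is their
distance.

\begin{prop}[Thickening]\label{prop:thick}
Let $M$ and $M'$ be proper and geodesic. If two records over them have a
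coarse correspondence with error $\tau\leq\delta^2/32$, then they have a
$(1+\delta)$-correspondence.
\end{prop}
\begin{proof}
By properness the closure of a coarse correspondence is again one, so let
$Z_0$ be closed. Put $\mu:=1+\delta$. For $P=(x,y)$ and $P_0=(x_0,y_0)$ write
$u:=d(x,x_0)$ and $v:=d(y,y_0)$, and define
\[
\Delta(P,P_0):=\max\{\mu u+v,\ u+\mu v\},\qquad
f(P):=\min_{P_0\in Z_0}\Bigl(\Delta(P,P_0)-\frac\delta4\,s(P_0)\Bigr).
\]
Here $\Delta$ is a proper metric for which $s$ is $1$-Lipschitz. Hence the
minimum is attained and $f$ is continuous. The set $Z:=\{P\mid f(P)\leq0\}$ is
closed and contains $Z_0$. We show that it is a $\mu$-correspondence. Let
$P\in Z$, let $P_0$ attain the minimum, and put $s_0:=s(P_0)$.

\emph{Distances from the centres.} We have $u,v\leq\delta s_0/4$ and
$s_0\leq d_i(x_0)$. Therefore
\[
d_i'(y)\leq(1+\tau+\delta/4)\,d_i(x_0)\leq\mu(1-\delta/4)\,d_i(x_0)
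\leq\mu\,d_i(x).
\]
The reverse estimate is symmetric. This proves (C1).

\emph{Short moves.} We claim that (C2) holds at $P$ for all $x'$ in some
neighbourhood of $x$. If $f(P)<0$, take $y'=y$. Otherwise
$\Delta(P,P_0)=\delta s_0/4$, and there are three cases.

If $s_0=0$, then $P=P_0$, and (A1) gives an $i$ with $d_i(x)=d_i'(y)=0$. So
$\rho_i=0$ and $P=(c_i,c_i')$. By (A1), any $y'$ with $(x',y')\in Z_0$ serves.

If $s_0>0$ and $v>0$, let $h:=d(x,x')\leq v/\mu$, and move $y$ by $\mu h$
along a shortest path towards $y_0$. This increases $u$ by at most $h$ and
decreases $v$ by $\mu h$. Neither term of $\Delta$ increases, so the new pair
lies in $Z$.

The case $s_0>0$ and $v=0$ cannot occur. In this case $\mu u=\delta s_0/4$.
Let $x_1$ be the midpoint of a shortest path from $x_0$ to $x$. By (A2) there
is $P_1=(x_1,y_1)\in Z_0$ with $d(y_0,y_1)\leq u/2+\tau s_0$. Thus
\[
\Delta(P,P_1)\leq\mu u-\frac{\delta u}{2}+\mu\tau s_0,\qquad
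s(P_1)\geq s_0-\frac u2-\tau s_0 .
\]
Since $u\geq\delta s_0/6$, these give
\[
f(P)\leq-\frac{3\delta u}{8}+\Bigl(\mu+\frac\delta4\Bigr)\tau s_0
<-\frac{\delta^2s_0}{16}+2\tau s_0\leq0,
\]
contrary to $f(P)=0$. The claim follows.

\emph{Arbitrary moves.} Let $x(h)$, $0\leq h\leq d(x,x')$, be a shortest path
from $x$ to $x'$, parameterized by length. Consider the set of $h$ for which
some $y_h$ satisfies $(x(h),y_h)\in Z$ and $d(y,y_h)\leq\mu h$. It contains
$0$, and it is closed because $Z$ is closed and $M'$ is proper. By the claim,
applied at $(x(h),y_h)$, its maximum cannot be less than $d(x,x')$. This
proves (C2), and (C3) is symmetric.
\end{proof}

\section{Compression of the Dimension}\label{sec:compression}

We first compare two records in one space that has spare dimensions.
Section~\ref{subsec:main} reduces the main theorem to this case.

\subsection{Faithful copies and matches}
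Let $(c_i)$ and $(c_i')$ be families in Euclidean spaces. Put
$\ell_{ij}:=\max\{|c_i-c_j|,|c_i'-c_j'|\}$ and define the \emph{directions}
$a_{ij},b_{ij}$ by
\[
c_i-c_j=\ell_{ij}a_{ij},\qquad c_i'-c_j'=\ell_{ij}b_{ij},
\]
with $a_{ij}=b_{ij}=0$ if $\ell_{ij}=0$. We write $e$ for a pair of indices.

\begin{defi}[Faithful families]
The two families are \emph{$\kappa$-faithful} if, for all real coefficients
$t_e$,
\[
\Bigl|\,\bigl|\textstyle\sum_et_ea_e\bigr|-\bigl|\sum_et_eb_e\bigr|\,\Bigr|
\leq\kappa\sum_e|t_e| .
\]
\end{defi}

\noindent
This is the convex hull distortion of~\cite{nn}, written symmetrically.
Directions have norm at most $1$. Faithfulness gives
$\bigl||a_e|^2-|b_e|^2\bigr|\leq2\kappa$, and shows that $|c_i-c_j|$ and
$|c_i'-c_j'|$ are both at least $(1-\kappa)\ell_{ij}$.

Until Section~\ref{subsec:main} we assume that the families are
$\kappa$-faithful, that they lie in one Euclidean space $E$, that the affine
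hull of each has codimension at least $2$, and that all radii are $0$. These
assumptions are symmetric, so each lemma also holds with the families
exchanged. A pair $(u,v)$ of vectors is a \emph{match} if
\[
|u|=|v|\qquad\text{and}\qquad
|\inner{u}{a_e}-\inner{v}{b_e}|\leq2\kappa|u|\quad\text{for all }e.
\]

\begin{lem}[Matching a plane]\label{lem:plane}
For every subspace $H\subseteq E$ of dimension at most $2$ there is a linear
isometric embedding $U\colon H\to E$ such that $(u,Uu)$ is a match for all
$u\in H$.
\end{lem}
\begin{proof}
Let $B$ be the span of the $b_e$. Consider
\[
\Phi(V,w):=\sum_e\bigl(\inner{w_e}{a_e}-\inner{Vw_e}{b_e}\bigr),
\]
where $V\colon H\to B$ is linear with operator norm $\|V\|\leq1$, and
$w=(w_e)$ is a family in $H$ with $\sum_e|w_e|\leq1$. Both domains are compact
and convex, and $\Phi$ is affine in each argument.

Fix $w$, and define linear maps on $H$ by
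$\alpha(h):=\sum_e\inner{w_e}{h}a_e$ and
$\beta(h):=\sum_e\inner{w_e}{h}b_e$. By the singular value decomposition, $H$
has an orthonormal basis $(h_l)$ whose images $\beta(h_l)$ are orthogonal. Let
$Vh_l:=\beta(h_l)/|\beta(h_l)|$, or $0$ if $\beta(h_l)=0$. Then $\|V\|\leq1$,
and faithfulness gives
\[
\Phi(V,w)=\sum_l\bigl(\inner{h_l}{\alpha(h_l)}-\inner{Vh_l}{\beta(h_l)}\bigr)
\leq\sum_l\bigl(|\alpha(h_l)|-|\beta(h_l)|\bigr)\leq2\kappa .
\]
By the minimax theorem, one $V$ satisfies $\Phi(V,w)\leq2\kappa$ for all $w$.
Families with a single nonzero member show that
$|\inner{u}{a_e}-\inner{Vu}{b_e}|\leq2\kappa|u|$ on $H$. Choose a linear
isometric embedding $J\colon H\to B^\perp$ and put
$U:=V+J(I-V^*V)^{1/2}$. This map is isometric, and
$\inner{Uu}{b_e}=\inner{Vu}{b_e}$.
\end{proof}

\subsection{Rotations of small drift}
A \emph{rotation} is an element of $SO(E)$. Its \emph{drift} on the second
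family is
\[
\dr(R):=\max_e|Rb_e-b_e|.
\]
Clearly $\dr(RS)\leq\dr(R)+\dr(S)$. A rotation of small drift may be far from
the identity. The next lemma uses this freedom to absorb the difference
between two matches.

\begin{lem}[Changing a match]\label{lem:reflect}
Let $(u,v)$ and $(u,v')$ be matches, and let $\xi>0$. There is a rotation $S$
with $|Sv'-v|\leq\xi|u|$ and $\dr(S)\leq8\kappa/\xi$.
\end{lem}
\begin{proof}
If $|v-v'|\leq\xi|u|$, take $S=I$. Otherwise let $S_1$ be the reflection in
the hyperplane $(v-v')^\perp$. It maps $v'$ to $v$, because $|v|=|v'|$, and
\[
|S_1b_e-b_e|=\frac{2\,|\inner{v-v'}{b_e}|}{|v-v'|}\leq\frac{8\kappa}{\xi}.
\]
By the assumption on the codimension, some hyperplane through the origin
contains $v'$ and all $b_e$. Let $S_0$ be the reflection in it, and take
$S:=S_1S_0$.
\end{proof}

Repeated use of this lemma would add up the drifts. The following lemma
prevents this, at the price of a small displacement at each use.

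\begin{lem}[Unwinding]\label{lem:unwind}
Let $N$ be a positive integer and $\omega>0$. There is a set $\mathcal R$ of
rotations, containing $I$, such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item every member of $\mathcal R$ has drift at most $2N\omega$;
\item for every $R\in\mathcal R$ and every rotation $S$ with
$\dr(S)\leq\omega$, some $R^+\in\mathcal R$ satisfies $\|R^+-RS\|\leq\pi/N$.
\end{enumerate}
\end{lem}
\begin{proof}
Call a rotation $W$ \emph{slow} if $\|W-I\|\leq\pi/N$ and
$\dr(W^j)\leq N\omega$ for $0\leq j\leq N$. Every rotation $Q$ of drift at
most $N\omega$ is the $N$-th power of a slow rotation. Indeed, $Q$ turns
pairwise orthogonal planes through angles $\theta_l\in[-\pi,\pi]$ and fixes
their orthogonal complement. Let $W$ turn the same planes through
$\theta_l/N$. If $b^{(l)}$ is the component of a vector $b$ in the $l$-th
plane, then for $0\leq j\leq N$
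\[
|W^jb-b|^2=\sum_l4\sin^2\Bigl(\frac{j\theta_l}{2N}\Bigr)|b^{(l)}|^2
\leq|Qb-b|^2 .
\]

Let $\mathcal R$ consist of the products $W^jQ$ in which $W$ is slow,
$1\leq j\leq N$, and $Q$ is a rotation with $\dr(Q)\leq(N-j)\omega$. It
contains $I$ and satisfies (i). For $R=W^jQ$ put $R^+:=W^{j-1}(QS)$. Then
$\|R^+-RS\|=\|W-I\|\leq\pi/N$ and $\dr(QS)\leq(N-j+1)\omega$. If $j>1$, this
shows that $R^+\in\mathcal R$. If $j=1$, then $R^+=QS$ has drift at most
$N\omega$. It is therefore the $N$-th power of a slow rotation, and again
belongs to $\mathcal R$.
\end{proof}

\subsection{The coarse correspondence}

\begin{prop}[Faithful families correspond]\label{prop:core}
Let $N\geq100$ be an integer, $\xi:=1/N$ and $\kappa\leq\xi^3/16$. Under the
standing assumptions, the two records have a coarse correspondence with error
$50\xi$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:unwind} with $\omega=\xi^2/2$ to each family. This gives
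sets $\mathcal R_a$ and $\mathcal R_b$ whose members have drift at most $\xi$
on the $a_e$ and on the $b_e$, respectively. Let $Z_0$ consist of the pairs
\begin{equation}\label{eq:pair}
(x,y)=(c_j+Ru,\ c_j'+Tv),\qquad
R\in\mathcal R_a,\quad T\in\mathcal R_b,\quad (u,v)\text{ a match},
\end{equation}
for which $|u|\leq2s(x,y)$. The definition is symmetric in the two families,
and $u=v=0$ gives the pairs $(c_j,c_j')$.

\emph{Distances from the centres.} Consider a pair of the form
\eqref{eq:pair}, and assume only that $|u|\leq2\min_i|x-c_i|$. Fix $i$, and
put $r:=|x-c_i|$ and $\ell:=\ell_{ji}$. Then $|u|\leq2r$ and
$|c_j-c_i|\leq3r$, so that $\ell\leq4r$. We have $x-c_i=Ru+\ell a_{ji}$ and
$y-c_i'=Tv+\ell b_{ji}$. The bounds on the drifts and the matching condition
give
\[
|\inner{Ru}{a_{ji}}-\inner{Tv}{b_{ji}}|\leq(2\xi+2\kappa)|u| .
\]
Expanding the squares, we obtain
\[
\bigl||y-c_i'|^2-r^2\bigr|\leq2\ell(2\xi+2\kappa)|u|+2\kappa\ell^2
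\leq(32\xi+64\kappa)r^2\leq33\xi r^2 .
\]
Hence $\bigl||y-c_i'|-r\bigr|\leq33\xi r$, and the two distances are within a
factor $1+50\xi\leq2$. This proves (A1). It also proves the following:
\begin{equation}\label{eq:nearest}
\text{a pair \eqref{eq:pair} lies in $Z_0$ whenever $c_j$ is a centre nearest
to $x$.}
\end{equation}
Given $x$, take a nearest centre $c_j$, put $R=T=I$, and match $x-c_j$ by
Lemma~\ref{lem:plane}. This shows that the first projection of $Z_0$ is onto,
and the second is onto by symmetry.

\emph{The answer to a move.} Let $(x,y)\in Z_0$ be written as in
\eqref{eq:pair}, with scale $s$ and $|u|\leq2s$, and let $|x'-x|<s$. Choose a
centre $c_l$ nearest to $x'$ and put $u':=R^{-1}(x'-c_l)$. Let $U$ match the
span of $u$ and $u'$ as in Lemma~\ref{lem:plane}. Both $v$ and $Uu$ match
$u$. Lemmas~\ref{lem:reflect} and~\ref{lem:unwind} therefore give a rotation
$S$ and a member $T^+$ of $\mathcal R_b$ with
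\[
|SUu-v|\leq2\xi s,\qquad \dr(S)\leq\xi^2/2,\qquad \|T^+-TS\|\leq\pi\xi .
\]
Put $y':=c_l'+T^+Uu'$. By \eqref{eq:nearest}, $(x',y')\in Z_0$.

\emph{The length of the answer.} Write $w:=u'-u$, $g:=c_j-c_l$ and
$g':=c_j'-c_l'$. We have $|u'|\leq|x'-c_j|\leq3s$. Hence $|w|\leq5s$,
$|g|\leq6s$ and $\ell_{jl}\leq7s$. Since $x'-x=Rw-g$,
\[
|w-g|=|Rw-Rg|\leq|x'-x|+7\xi s .
\]
Since $(w,Uw)$ is a match,
\[
|Uw-g'|^2-|w-g|^2\leq4\kappa\ell_{jl}|w|+2\kappa\ell_{jl}^2
\leq238\kappa s^2\leq\xi^2s^2 ,
\]
and so $|Uw-g'|\leq|x'-x|+8\xi s$. Finally,
\[
y'-y=TS(Uw-g')+(T^+-TS)Uu'+T(SUu-v)+(TSg'-g').
\]
The last three terms have norms at most $10\xi s$, $2\xi s$ and $8\xi s$.
Thus $|y'-y|\leq|x'-x|+28\xi s$. This proves (A2), and (A3) is symmetric.
\end{proof}

\subsection{The compression theorem}\label{subsec:main}
We now drop the standing assumptions. The original centres may span
$\Real^k$, so we must first create a spare dimension.

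\begin{prop}[Faithful copies]\label{prop:faithful}
There is a rational constant $\gamma>0$ with the following property. Let
$\kappa:=\gamma\delta^6$ and $k\geq4\kappa^{-2}\log n$. If $c_i\in\Real^k$ and
$c_i'\in\Real^m$ are $\kappa$-faithful, then every record over $\Real^k$ with
the centres $c_i$ has a $(1+\delta)$-correspondence with its copy over
$\Real^{m+1}$ with the centres $(c_i',0)$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:elementary}(ii), we may take all radii to be $0$. Let $w$ be
uniformly distributed in $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, for
each pair $i<j$ the bound $|\inner{w}{c_i-c_j}|\leq\kappa|c_i-c_j|$ fails with
probability at most $2e^{-k\kappa^2/2}\leq2n^{-2}$. Fix a $w$ for which all
these bounds hold. The function
\[
g(x):=\min_i\bigl(\inner{w}{c_i}+\kappa|x-c_i|\bigr)
\]
is $\kappa$-Lipschitz and satisfies $g(c_i)=\inner{w}{c_i}$; it is McShane's
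extension~\cite{mcshane}. The map $F(x):=x-g(x)w$ is a bijection of $\Real^k$
by the contraction principle. Both $F$ and $F^{-1}$ are
$(1-\kappa)^{-1}$-Lipschitz, and $F$ maps the centres into $w^\perp$. It
changes each $c_i-c_j$ by a vector of norm at most $\kappa\ell_{ij}$. The
families $F(c_i)$ and $c_i'$ are therefore faithful with the parameter
$2\kappa/(1-\kappa)\leq3\kappa$.

Both families now lie in hyperplanes, of $\Real^k$ and of $\Real^{m+1}$.
Lemma~\ref{lem:elementary}(iv) moves them to $\Real^{k+m+2}$ by
$1$-correspondences. Put $N:=\lceil6400/\delta^2\rceil$, and choose $\gamma$
so small that $3\kappa\leq N^{-3}/16$ for all $\delta\leq1/2$.
Proposition~\ref{prop:core} gives a coarse correspondence with error
$50/N\leq(\delta/2)^2/32$, and Proposition~\ref{prop:thick} gives a
$(1+\delta/2)$-correspondence. Compose it with the graph of $F$ and the two
$1$-correspondences. The resulting factor is
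$(1+\delta/2)/(1-\kappa)\leq1+\delta$.
\end{proof}

\begin{thm}[Compression]\label{thm:compression}
There is an absolute constant $C$ with the following property. Let
$\varepsilon$ be a record of $n$ balls over $\Real^k$, and let
$k\geq m\geq C\delta^{-12}\log n$. Let $\Pi$ be an $m\times k$ matrix with
independent uniform entries $\pm m^{-1/2}$. With probability at least $9/10$
there is a $(1+\delta)$-correspondence between $\varepsilon$ and its copy over
$\Real^{m+1}$ with the centres $(\Pi c_i,0)$.

Consequently, every record of $n$ balls over a Euclidean space agrees within
$1+\delta$, on all metric formulas, with a copy in dimension
$O(\delta^{-12}\log n)$.
\end{thm}
\begin{proof}
The matrix deviation inequality~\cite{lmpv}, applied to a sign matrix, gives
an absolute constant $C_1$ such that for every bounded $K\subseteq\Real^k$
\[
\mathbb E\sup_{x\in K}\bigl||\Pi x|-|x|\bigr|
\leq\frac{C_1}{\sqrt m}\;\mathbb E\sup_{x\in K}|\inner{\mathbf g}{x}| ,
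\]
where $\mathbf g$ is a standard Gaussian vector. Let $K$ be the convex hull of
$0$ and the vectors $(c_i-c_j)/|c_i-c_j|$ for $c_i\neq c_j$. The supremum on
the right is a maximum over at most $n^2$ unit vectors, so its expectation is
$O(\sqrt{\log n})$. For large $C$, Markov's inequality bounds the supremum on
the left by $\kappa=\gamma\delta^6$ with probability at least $9/10$. As $K$
is symmetric and convex and contains all $a_e$, the families $c_i$ and
$\Pi c_i$ are then $\kappa$-faithful. Proposition~\ref{prop:faithful} gives
the correspondence, and Lemma~\ref{lem:transfer} gives the agreement. If
$k<C\delta^{-12}\log n$, the record serves as its own copy.
\end{proof}

\noindent
The matrix is chosen without reference to the record or to a formula. It maps
algebraic centres to algebraic centres, so the copy of a ball-GEL is a
ball-GEL. The correspondence is needed only in the proof and is never
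computed.

\section{Evaluation on Intervals}\label{sec:intervals}

In dimension $O(\log n)$ a grid of fixed relative precision has polynomially
many points. Evaluation on such a grid is not enough, because a deep formula
can travel far through windows that are smaller than the mesh. We therefore
join the grid points by continuous edges. Proposition~\ref{prop:thick} then
accounts for the small windows.

\subsection{Networks}
A \emph{network} is a finite connected graph whose edges are intervals of
positive rational length. All points of its edges, with the shortest-path
distance, form a compact geodesic space.

\begin{prop}[Reduction to a network]\label{prop:network}
Let $M\subseteq\Real^m$ be an axis-parallel cube with rational corners, and
let $\delta$ be rational. Let $\varepsilon$ be a record over $M$ with rational
centres and positive rational radii, and put
$\Lambda:=(\diam M+\rho_{\max})/\rho_{\min}$. Then $\varepsilon$ has a
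$(1+\delta)$-correspondence with a copy over a network $G$ whose centres are
vertices. The network has at most $n(2+\log_2\Lambda)(C_2/\delta)^{4m}$
vertices, for an absolute constant $C_2$, and it is computable in time
polynomial in this bound and the size of the input.
\end{prop}
\begin{proof}
Put $\zeta:=\delta^2/640$ and $\sigma(x):=\min_id_i(x)$. The function $\sigma$
is $1$-Lipschitz, with values between $\rho_{\min}/2$ and
$\Lambda\rho_{\min}$.

\emph{Vertices.} For each $i$ and each $r=2^j\rho_{\min}/2$ with $j\geq0$ and
$r\leq\Lambda\rho_{\min}$, take the points of the grid
$c_i+(\zeta^2r/\lceil\sqrt m\,\rceil)\mathbb Z^m$ within distance $3r$ of
$c_i$, and replace each by its nearest point in $M$. These rational points are
the vertices, and they include the centres. A ball of radius $R\sqrt m$ has
volume at most $(5R)^m$. Comparing volumes, we find at most
$(C_2/\delta)^{4m}$ points for each $i$ and $r$, and they can be listed
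coordinate by coordinate. Every $x\in M$ has a vertex within
$\zeta^2\sigma(x)$: use $r\leq\sigma(x)<2r$ and an $i$ with
$d_i(x)=\sigma(x)$.

\emph{Edges.} Join distinct vertices $q,q'$ if
$|q-q'|\leq3\zeta\min\{\sigma(q),\sigma(q')\}$. Give the edge a rational
length between $|q-q'|$ and $(1+\zeta)|q-q'|$. We claim that all vertices
satisfy
\begin{equation}\label{eq:spanner}
|q-q'|\leq d_G(q,q')\leq(1+5\zeta)|q-q'| .
\end{equation}
The first inequality is clear. For the second, walk along the segment from
$x_0:=q$ to $q'$. From $x_j$ advance by $\zeta\sigma(x_j)$, unless
$|x_j-q'|\leq2\zeta\sigma(x_j)$, in which case go to $q'$ and stop. Replace
each intermediate point $x_j$ by a vertex within $\zeta^2\sigma(x_j)$. The
vertices for $x_j$ and $x_{j+1}$ lie within $2.1\zeta\sigma(x_j)$ of each
other and of $x_j$, so they are equal or adjacent. Replacing an intermediate
point $x_{j+1}$ lengthens the walk by at most
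$2\zeta^2\sigma(x_{j+1})\leq3\zeta|x_{j+1}-x_j|$. Since
$(1+3\zeta)(1+\zeta)\leq1+5\zeta$, the claim follows.

\emph{The correspondence.} Let $(x,y)\in Z_0$ if some vertex $q$, a
\emph{witness}, satisfies $|x-q|\leq2\zeta\sigma(q)$ and
$d_G(y,q)\leq2\zeta\sigma(q)$. This relation contains the pairs of centres. It
projects onto $M$ by the choice of the vertices, and onto $G$ because the
nearer end of an edge is a witness for each of its points. By
\eqref{eq:spanner}, both $d_i(x)$ and $d_i'(y)$ lie between
$(1-2\zeta)d_i(q)$ and $(1+7\zeta)d_i(q)$. This gives (A1) with error
$10\zeta$. It also gives $\sigma(q)\leq1.03s$ for $s:=s(x,y)$.

Let $(x',y')$ be any other pair of $Z_0$, with witness $q'$. Both $|x-x'|$ and
$d_G(y,y')$ lie between
\[
|q-q'|-2\zeta\bigl(\sigma(q)+\sigma(q')\bigr)
\quad\text{and}\quad
(1+5\zeta)|q-q'|+2\zeta\bigl(\sigma(q)+\sigma(q')\bigr).
\]
Suppose that one of them is less than $s$. From
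$\sigma(q')\leq\sigma(q)+|q-q'|$ we get $|q-q'|\leq1.1s$ and
$\sigma(q)+\sigma(q')\leq3.2s$. The two distances then differ by at most
$20\zeta s$. Hence $Z_0$ is a coarse correspondence with error
$20\zeta=\delta^2/32$, and Proposition~\ref{prop:thick} applies.
\end{proof}

\begin{lem}[Interval calculus]\label{lem:calculus}
Consider a record over a network, with rational radii and centres at vertices,
and a metric formula $\varphi$ with rational constants and no variables. On
each edge, $\sem{\varphi}^1$ is a union of at most $2|\varphi|$ intervals,
where $|\varphi|$ is the size of the syntax tree. These intervals are
computable in time polynomial in the sizes of the network, the record and the
formula.
\end{lem}
\begin{proof}
Intervals may be open or closed at either end, and may be single points. On an
edge, the support of an atomic proposition consists of an initial and a final
interval, either of which may be empty. A complement adds at most one
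interval. An intersection has at most as many intervals as its two arguments
together. An unbounded modality yields the whole network or the empty set. For
a bounded modality, identify an edge from $q$ to $q'$ with $[0,\ell]$. The
distance of its point $h$ from a set $S$ is the least of $h+\dist(q,S)$,
$\ell-h+\dist(q',S)$ and the distance from $S$ inside the edge. So a dilation
enlarges the existing intervals and adds at most two. The distances of the
vertices from $S$ are found by a shortest-path computation. All endpoints are
integer combinations of edge lengths, radii and constants, and hence have
polynomial bit length.
\end{proof}

\subsection{Model checking within a tolerance}
The \emph{$\delta$-model-checking problem} takes a record $\varepsilon$ over
$\Real^k$ with rational centres and positive rational radii, a rational point
$a$, and a metric formula $\varphi$ with rational constants and no variables.
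The answer must be \emph{yes} if
$a\in\sem{\varphi}^{1/(1+\delta)}_\varepsilon$, and \emph{no} if
$a\notin\sem{\varphi}^{1+\delta}_\varepsilon$. In the remaining case either
answer is allowed. We write $L$ for the binary size of the input, and take
$1/\delta$ to be an integer.

\begin{thm}[Combined complexity]\label{thm:checking}
The $\delta$-model-checking problem for records of $n$ balls can be solved
deterministically in time
\[
L^{O(1)}\cdot n^{O(\delta^{-24}\log(1/\delta))},
\]
with absolute implied constants. For fixed $k$ it can be solved in time
polynomial in $L$ and $1/\delta$.
\end{thm}
\begin{proof}
Add $a$ as the centre of a ball of radius $1$ with an unused label. We use
Propositions~\ref{prop:faithful} and~\ref{prop:network} with $\delta/3$ in
place of $\delta$, so that $\kappa=\gamma(\delta/3)^6$.

\emph{Dimension.} Scale each nonzero difference $c_i-c_j$ by a power of $2$ to
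have norm in $[1,2)$. Given $\nu$ rational vectors and $\theta>0$, the
deterministic Johnson--Lindenstrauss algorithm~\cite{eio} computes, in time
polynomial in their size and $1/\theta$, a linear map into dimension
$O(\theta^{-2}\log\nu)$ that preserves their squared norms up to relative
error $\theta$; the map can be taken rational. Apply it to all sums and
differences of two scaled vectors, with $\theta=\kappa^2/2$. By polarization,
the map changes the inner product of any two unit vectors
$(c_i-c_j)/|c_i-c_j|$ by at most $\kappa^2$. On their convex hull it therefore
changes squared norms by at most $\kappa^2$, and norms by at most $\kappa$.
So the centres and their images are $\kappa$-faithful. If
$k\geq4\kappa^{-2}\log n$, we pass to the copy given by
Proposition~\ref{prop:faithful}; otherwise we keep the record. In both cases
the dimension is now $m=O(\delta^{-24}\log n)$.

\emph{Restriction to a cube.} For a subformula $\psi$ let $r_\psi$ be the sum
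of its window lengths, and let $1/2\leq\lambda\leq2$. By induction on $\psi$,
membership in $\sem{\psi}^\lambda$ is constant on the set of points farther
than $2\rho_{\max}+2r_\psi$ from all centres. Let $M$ be a rational cube that
contains the ball of radius $2\rho_{\max}+2r_\varphi+1$ about every centre. A
point outside $M$ and its nearest point in $M$ lie in the same supports of
subformulas, and the latter is at least as close to every point of $M$.
Witnesses for the modalities can thus be chosen in $M$. By a second induction,
the $\lambda$-supports over $M$ are the intersections with $M$ of those over
$\Real^m$.

\emph{Evaluation.} Build the network of Proposition~\ref{prop:network},
evaluate $\varphi$ on it by Lemma~\ref{lem:calculus}, and return the truth
value at the vertex that represents $a$. Since $(1+\delta/3)^2\leq1+\delta$,
two applications of Lemma~\ref{lem:transfer} show that the answer is correct.
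The quantity $\log\Lambda$ is polynomial in $L$ and $1/\delta$, and
$(3C_2/\delta)^{4m}=n^{O(\delta^{-24}\log(1/\delta))}$. This gives the first
bound. For fixed $k$, omit the reduction of the dimension.
\end{proof}

\section{The Scope of Compression}\label{sec:scope}

\subsection{Small tolerances}
Unless P equals PSPACE, the running time in Theorem~\ref{thm:checking}
cannot be polynomial in $k$ and $1/\delta$ together.

\begin{prop}[Hardness]\label{prop:hard}
With $k$ part of the input and $\delta=1/(5000k^3)$, the
$\delta$-model-checking problem is PSPACE-hard. So is exact model checking for
the same records and formulas.
\end{prop}
\begin{proof}
We reduce from the truth of a quantified Boolean formula
$Q_1B_1\cdots Q_kB_k\,\chi$, which is PSPACE-complete~\cite{sm}. Put
$\theta:=1/(100k^2)$. For $1\leq j\leq k+3$ choose rational radii $\rho_j^\pm$
whose squares lie in $j\pm[\theta/3,2\theta/3]$. Rescaling within the
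tolerance changes these squares by at most $3\delta(k+4)<\theta/3$, and so
leaves them in $j\pm(0,\theta)$. Each ball below has its own label, and we
write the ball for its label. Let $e_1,\ldots,e_k$ be the standard basis. For
$1\leq j\leq k$ let $\sigma_j$ be the conjunction of $\neg D(0,\rho_j^-)$, of
$D(\pm e_i,\rho_{j+3}^+)$ for $i\leq j$, and of $D(\pm e_i,\rho_{j+1}^+)$ for
$i>j$.

Under any such rescaling, $\sigma_j$ holds on
$\Sigma_j:=\{\pm1\}^j\times\{0\}^{k-j}$. Conversely, let it hold at $x$. Then
$|x|^2>j-\theta$. The identity $|x\pm e_i|^2=|x|^2+1\pm2x_i$ gives
$|x_i|<1+\theta$ for $i\leq j$ and $|x_i|<\theta$ for $i>j$. These bounds
force $x_i^2\geq1-4k\theta$ for $i\leq j$. Thus $x$ is within $1/25$ of a
point of $\Sigma_j$, whose signs we read as truth values.

Obtain $\psi_k$ from $\chi$ by replacing $B_i$ with $D(e_i,\rho_{k+1}^+)$.
Where $\sigma_k$ holds, $|x-e_i|^2$ is within $1/5$ of $k-1$ or of $k+3$,
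according to the sign of $x_i$. So $\psi_k$ evaluates $\chi$ correctly. Let
$\psi_{j-1}$ be $\Diamond_{3/2}(\sigma_j\wedge\psi_j)$ if $Q_j=\exists$, and
$\Box_{3/2}(\sigma_j\rightarrow\psi_j)$ if $Q_j=\forall$. A point of
$\Sigma_{j-1}$ has distance $1$ from its two extensions in $\Sigma_j$, and at
least $\sqrt5$ from the other points of $\Sigma_j$. Each modality therefore
chooses one new truth value and keeps the earlier ones. By induction, $\psi_0$
holds at the origin exactly when the Boolean formula is true, for every
$\lambda$ between $1/(1+\delta)$ and $1+\delta$.
\end{proof}

\subsection{Dimension and displacements}
Full SEL also has displacements $\varphi_u$, where $u$ is a sum of point
constants and point variables, and quantifiers over point variables. We extend
Definition~\ref{def:support} by reading displacements exactly, so that
$\sem{\varphi_u}^\lambda:=\sem{\varphi}^\lambda-\eta(u)$, and by taking unions
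for existential point quantifiers.

\begin{prop}[Limits of compression]\label{prop:limits}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item Let $\delta<1/3$, and let $n$ be sufficiently large in terms of
$\delta$. For some record of $n$ balls, every Euclidean copy that agrees with
it within $1+\delta$ has dimension $\Omega(\delta^{-2}\log n)$.
\item Add to the metric formulas all displacements by constants from a fixed
subspace of dimension $l$. Every record of $n$ balls agrees within $1+\delta$
on these formulas with a copy in dimension $l+O(\delta^{-12}\log n)$, in which
that subspace is retained.
\item Add displacements by quantified point variables. For some record of
$n+1$ balls, every Euclidean copy that agrees with it on these formulas,
within any factor, has dimension at least $n$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Use distinct labels and radii $0$. Then
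$c_i\in\sem{\Diamond_rp_j}^\lambda$ means $|c_i-c_j|<\lambda r$. Agreement
thus preserves squared distances between centres up to relative error
$3\delta$. Larsen and Nelson~\cite{ln} construct, for
$n^{-0.4999}<\theta<1$, a set of $n$ points in $\Real^n$ for which relative
error $\theta$ requires dimension $\Omega(\theta^{-2}\log n)$.

(ii) Write $\Real^k=\Real^l\times\Real^{k-l}$, with the given subspace as the
first factor. Apply Theorem~\ref{thm:compression}, with radii $0$, to the
second components of the centres, and let $Z$ be the correspondence. Relate
$(h,x)$ to $(h,y)$ whenever $(x,y)\in Z$. By Pythagoras' theorem this is again
a $(1+\delta)$-correspondence. It is invariant under simultaneous translations
in $\Real^l$, which supplies the additional case in the proof of
Lemma~\ref{lem:transfer}.

(iii) Take $c_0=0$ and $c_i=e_i$ in $\Real^n$, with distinct labels and radii
$0$. For $h\in\mathbb Z^n$ with positive and negative parts $h^+$ and $h^-$,
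consider
\[
\exists x_1\cdots\exists x_n\,\exists y\,\Bigl(\bigwedge_{i\geq1}(p_i)_{x_i}
\wedge(p_0)_{y+\sum h_i^-x_i}\wedge(\Diamond_rp_0)_{y+\sum h_i^+x_i}\Bigr).
\]
In any copy, its $\lambda$-support contains $c_0'$ exactly when
$|\sum_ih_i(c_i'-c_0')|<\lambda r$. Agreement within $\mu$ gives
$|h|\leq\mu\,|\sum_ih_i(c_i'-c_0')|$ for all integer vectors $h$, and hence,
by scaling and continuity, for all real ones. The vectors $c_i'-c_0'$ are
therefore linearly independent.
\end{proof}

\subsection{Open problems}
\begin{enumerate}[leftmargin=2em]
\item \emph{The exponent.} The best power of $1/\delta$ in
Theorem~\ref{thm:compression} lies between $2$ and $12$. Does the
Johnson--Lindenstrauss dimension $O(\delta^{-2}\log n)$ suffice?
\item \emph{Several points.} Our game moves one point. Is there a bound
polynomial in $1/\delta$ and independent of depth for first-order distance
formulas with a fixed number of variables? Unwinding moves all points at once,
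whereas that game may keep some of them in place.
\item \emph{The algorithm.} Theorem~\ref{thm:compression} allows quantified
lengths and balls of radius $0$, and Theorem~\ref{thm:checking} does not. What
is the complexity of model checking within a tolerance when they are admitted?
\end{enumerate}

\section{Conclusion}
A random linear map on the centres, with one added coordinate, preserves all
nested dilations, erosions and Boolean combinations of a record's balls up to
a tolerance. The dimension required is logarithmic in the number of balls,
polynomial in the inverse of $\delta$, and independent of the formula. For
rational records with positive radii and metric formulas without variables,
evaluation reduces further to intervals. A problem that is PSPACE-hard in its
exact form is then solvable in polynomial time for every fixed tolerance.

\end{document}
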